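\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\f}{\mathfrak f}
\newcommand{\g}{\mathfrak g}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\ud}{u^\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Positivity and the complexity of convex regularization]{Sharp Complexity of Regularization with Strongly Convex Penalties for Positive Semidefinite Ill-posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
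\maketitle

\begin{quote}
\textbf{Abstract.} For a positive semidefinite operator and a quadratic penalty, Arnoldi-type methods regularize, in the worst case, with the square root of the number of operator products that Golub--Kahan methods need. We determine how much of this gain survives for strongly convex penalties. We assume that a subgradient of the penalty at the solution satisfies a H\"older source condition of order $p>0$. For every $p$, and every H\"older exponent of the gradient of the non-quadratic part of the penalty, we find up to constants the smallest worst-case error attainable with $k$ products at noise level $\delta$. If no smoothness of the penalty is assumed, the full square-root gain holds exactly for $p\le1/2$, part of it remains for $1/2<p<1$, and none remains for $p\ge1$. A Lipschitz gradient restores it for all $p$. For systems of two positive semidefinite equations there is no worst-case gain. The upper bounds are attained by a new iterated Tikhonov method built from operator products and proximal steps. For $p\le1$ it has an order-optimal a posteriori stopping rule. The lower bounds are worst-case over operators, penalties and dimensions, and they hold for randomized methods with unlimited access to the penalty.
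\end{quote}

\section{Introduction}
Consider the ill-posed equation
\begin{equation}\label{model}
Tu=v,\qquad \|T\|\le1,
\end{equation}
where $T:\U\to\mathcal V$ is a linear operator between real Hilbert spaces and only data $v^\delta$ with $\|v^\delta-v\|\le\delta$ are known. A system $T_iu=v_i$ takes this form with $T=(T_1,\dots,T_q)$. Prior information enters through a strongly convex penalty, which we scale so that
\begin{equation}\label{penalty}
\f(u)=\tfrac12\|u\|^2+\g(u),\qquad \g\ \text{proper, convex and lower semicontinuous}.
\end{equation}
Total variation, $\ell^1$ terms and convex constraints are typical choices of $\g$. We assume that \eqref{model} is solvable in $\operatorname{dom}\f$ and seek the solution $\ud$ with the smallest value of $\f$. Rates are measured under the source condition
\begin{equation}\label{source}
\xi^\dagger=|T|^pw\in\partial\f(\ud),\qquad\|w\|\le\rho,\qquad |T|:=(T^*T)^{1/2},\quad p>0.
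\end{equation}
The cost of a method is its number of \emph{products}, that is, applications of $T$ or $T^*$.

Verma, Bajpai and Giri \cite{VBG} combined a randomized form of the iterated Tikhonov scheme of Jin and Lu \cite{JL} with two Krylov projections. Their method \texttt{RIGKT} uses Golub--Kahan bidiagonalization, and their method \texttt{RIAT} uses the Arnoldi process. Their convergence theorems concern the projected system and give no rates. For Gaussian deblurring with a total variation penalty, they observe almost identical reconstructions from the two projections.

This observation raises a basic question. Gaussian convolution is positive semidefinite, and for $\g=0$ positivity is known to be worth a square root. The optimal error $\delta^{p/(1+p)}$ costs of order $\delta^{-1/(1+p)}$ products for general operators, but only $\delta^{-1/(2+2p)}$ for positive semidefinite ones \cite{Han,Nem}. The proofs use residual polynomials, which no longer describe the iterates once $\g\ne0$. Can any method retain this gain for a convex penalty, and how large can the gain be?

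The closest earlier results are the following. For general operators and $p=1$, accelerated dual gradient methods reach the error $O(\delta^{1/2})$ in $O(\delta^{-1/2})$ steps \cite{Jin,MRVV}, and related lower bounds appear in \cite{OX}. Optimal methods for convex problems with affine constraints are known for exact data and a spectral gap \cite{SCKR,SBBLM}. The product complexity of linear systems without a penalty is studied in \cite{CEMMU,DEM}. Lavrentiev regularization with a convex penalty, which exploits monotonicity of the operator, is analyzed in \cite{GH}. Rates beyond $p=1$ have been obtained for convex Tikhonov regularization \cite{Gra,Res} and, under higher-order variational conditions, for Bregman iteration \cite{SH}. We know of no result that answers the question above.

\subsection{Contributions}
The answer depends on $p$ and on the smoothness of the penalty. For $0<\nu\le1$ we say that $\f$ has \emph{smoothness $\nu$} if $\g$ is differentiable and
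\begin{equation}\label{holder}
\|\nabla\g(u)-\nabla\g(u')\|\le M\|u-u'\|^\nu\qquad(u,u'\in\U).
\end{equation}
Smoothness $\nu=0$ means that nothing beyond \eqref{penalty} is assumed. Put
\begin{equation}\label{omega}
\mu:=\frac{2\nu}{1+\nu},\qquad\omega(a):=\max\Big\{\frac1a,\ 1-\mu+\frac\mu a\Big\}\quad(a>0).
\end{equation}
\begin{itemize}
\item Under \eqref{source}, over all penalties of smoothness $\nu$ and all dimensions, the smallest worst-case error attainable with $k$ products is of exact order
\begin{equation}\label{main}
\begin{aligned}
&\delta^{1/(1+\omega(p))}+k^{-1/\omega(2p)}&&\text{for positive semidefinite }T,\\
&\delta^{1/(1+\omega(p))}+k^{-1/\omega(p)}&&\text{for general }T.
\end{aligned}
\end{equation}
Thus positivity doubles the source exponent in the computational term. The first term gives the sharp dependence on the noise for all $p>0$.
\item The second line of \eqref{main} is also the exact order for systems of two positive semidefinite equations. It is a lower bound for Golub--Kahan-type methods even on a single positive semidefinite equation.
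\item We introduce the energy-split iterated Tikhonov method (\texttt{ESIT}), which attains the first line when its parameters are chosen from $p$, $\nu$ and $M$.
\item For any penalty \eqref{penalty} and positive semidefinite $T$, we give an a posteriori stopping rule under which \texttt{ESIT} converges to $\ud$ without a source condition. It is order optimal for all $p$ up to a chosen $p_*\in[1/2,1]$, without knowing $p$ or $\rho$. No method with this property has a smaller order of worst-case cost over these penalties.
\end{itemize}
By \eqref{main}, the numbers of products needed for order-optimal accuracy are as follows in the two extreme cases.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccc}
\hline
Penalty & Source & Optimal error & Semidefinite $T$ & General $T$\\\hline
$\nu=0$ & $0<p\le1/2$ & $\delta^{p/(1+p)}$ & $\delta^{-1/(2+2p)}$ & $\delta^{-1/(1+p)}$\\
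$\nu=0$ & $1/2\le p\le1$ & $\delta^{p/(1+p)}$ & $\delta^{-p/(1+p)}$ & $\delta^{-1/(1+p)}$\\
$\nu=0$ & $p\ge1$ & $\delta^{1/2}$ & $\delta^{-1/2}$ & $\delta^{-1/2}$\\
$\nu=1$ & $p>0$ & $\delta^{p/(1+p)}$ & $\delta^{-1/(2+2p)}$ & $\delta^{-1/(1+p)}$\\\hline
\end{tabular}
\end{center}

\subsection{Organization}
Section~\ref{sec:prelim} collects the tools and fixes the cost model. Section~\ref{sec:method} derives the method, and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:lower} proves the lower bounds and deduces \eqref{main}. Section~\ref{sec:concl} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}
We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $p,\nu,\rho,M$ and, in Subsection~\ref{sec:post}, on $\tau$ and $p_*$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Positive semidefinite operators are self-adjoint.

\subsection{Tools from convex analysis}
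By \eqref{penalty}, the conjugate $\f^*$ has a $1$-Lipschitz gradient \cite{BC}. Let $u_0:=\nabla\f^*(0)$ be the minimizer of $\f$. Under \eqref{source} we use the Bregman distance
\[
D(u):=\f(u)-\f(\ud)-\ip{\xi^\dagger}{u-\ud}\ge\tfrac12\|u-\ud\|^2 .
\]
Since $\|\xi^\dagger\|\le\rho$, we have $\|u_0-\ud\|\le\rho$ and $D(u_0)\le\rho^2$. If \eqref{holder} holds, then
\begin{equation}\label{gradient}
\|\nabla\f(u)-\xi^\dagger\|\le\sqrt{2D(u)}+(1+M)D(u)^{\mu/2}.
\end{equation}
To see this, note that $D_\g(u):=D(u)-\frac12\|u-\ud\|^2$ is nonnegative and that its gradient satisfies \eqref{holder}. A step of length $t$ against the gradient gives $0\le D(u)-t\|\nabla D_\g(u)\|+Mt^{1+\nu}$. Now let $t\downarrow D(u)^{1/(1+\nu)}$.

Without a source condition we use the duality gap
\[
\Delta(y):=\f(\ud)+\f^*(T^*y)-\ip yv\ge0 .
\]
The function $v'\mapsto\inf\{\f(u):Tu=v'\}$ is convex, and it is lower semicontinuous because $\f$ is coercive. It therefore equals its biconjugate at $v$, which means that $\inf_y\Delta(y)=0$. Under \eqref{source}, the smoothness of $\f^*$ gives $\Delta(y)\le\frac12\|\xi^\dagger-T^*y\|^2$. Finally, with $h=u-\ud$,
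\begin{equation}\label{gap}
\f(u)-\f(\ud)-\ip{T^*y}h\ge\tfrac12\|h\|^2-\sqrt{2\Delta(y)}\,\|h\|-\Delta(y).
\end{equation}
Indeed, for $u_y=\nabla\f^*(T^*y)$ the left side is at least $\frac12\|u-u_y\|^2-\Delta(y)$. Taking $u=\ud$ shows that $\|\ud-u_y\|^2\le2\Delta(y)$, and \eqref{gap} follows.

We also need the accelerated proximal gradient method FISTA. Let $J=J^0+Q$ have a minimizer $\bu_*$. Here $J^0$ is proper, convex and lower semicontinuous, and $Q$ is convex with an $L$-Lipschitz gradient. Put $\Pi(\bu)=\prox_{J^0/L}(\bu-\nabla Q(\bu)/L)$. Starting from $\bar\bu^1=\bu^0$ and $t_1=1$, FISTA computes
\[
\bu^i=\Pi(\bar\bu^i),\qquad t_{i+1}=\frac{1+\sqrt{1+4t_i^2}}2,\qquad\bar\bu^{i+1}=\bu^i+\frac{t_i-1}{t_{i+1}}(\bu^i-\bu^{i-1}).
\]
By \cite[Theorem 4.4]{BT}, whose proof is valid in any Hilbert space,
\begin{equation}\label{fista}
J(\bu^m)-J(\bu_*)\le\frac{2L\|\bu^0-\bu_*\|^2}{(m+1)^2}.
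\end{equation}

\subsection{Polynomial filters}
The Fej\'er polynomial $\Phi_d$, of degree $d-1$, is defined by $\Phi_d(\sin^2\vartheta)=\sin^2(d\vartheta)/(d^2\sin^2\vartheta)$. On $[0,1]$ it satisfies $0\le\Phi_d(\lambda)\le\min\{1,1/(d^2\lambda)\}$. Also $\Phi_d(0)=1$, so Markov's inequality gives $1-\Phi_d(\lambda)\le d^2\lambda$. For an integer $j\ge1$, the polynomial $r=\Phi_d^{\,j}$ therefore satisfies, with $t=d^{-2}$,
\begin{equation}\label{filter}
0\le r(\lambda)\le\min\{1,(t/\lambda)^j\},\qquad0\le1-r(\lambda)\le\min\{1,j\lambda/t\}\qquad(0<\lambda\le1).
\end{equation}
The even polynomial $r(\lambda)=\Phi_d(\lambda^2)^j$ satisfies \eqref{filter} with $t=d^{-1}$.

\subsection{Problem classes and cost}
Fix $p,\rho,M>0$ and $\nu\in[0,1]$. A problem consists of spaces $\U,\mathcal V$, a penalty of smoothness $\nu$, an operator with $\|T\|\le1$, an element $\ud$ satisfying \eqref{source}, and data with $\|v^\delta-T\ud\|\le\delta$. Since $\xi^\dagger\perp\ker T$, this $\ud$ is the $\f$-minimizing solution. We distinguish three classes:
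\begin{itemize}
\item $\mathcal P_1$: $\mathcal V=\U$ and $T$ is positive semidefinite;
\item $\mathcal P_2$: $\mathcal V=\U\times\U$ and $T=(T_1,T_2)$ with both $T_i$ positive semidefinite;
\item $\mathcal P_{\rm all}$: $T$ is arbitrary.
\end{itemize}
A method knows everything except $T$ and $\ud$. It makes at most $k$ adaptively chosen products and returns $\hat u\in\U$. It may be randomized, its rules are measurable, and all other computation is free. We study
\[
e(\mathcal P;k,\delta):=\inf_{\text{methods}}\ \sup_{\text{problems in }\mathcal P}\mathbb E\|\hat u-\ud\|,\qquad k\ge1,\quad0\le\delta\le1 .
\]

\section{The proposed method}\label{sec:method}
Let $T$ be positive semidefinite and $S:=T^{1/2}$. We split $Tu=v$ into $Su=z$ and $Sz=v$. For $0<\alpha\le\gamma\le1$, $\zeta\in\U$ and $\bu=(u,z)\in\U\times\U$, define
\begin{equation}\label{J}
J(\bu):=\f(u)-\ip\zeta u+Q(\bu),\qquad Q(\bu):=\frac{\|Su-z\|^2}{2\alpha}+\frac{\|Sz-v^\delta\|^2}{2\gamma^2}.
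\end{equation}
Splitting with a quadratic coupling is a familiar device in imaging \cite{WYYZ}, and the term $\ip\zeta u$ comes from Bregman iteration \cite{OBGXY}. Here the splitting is made in the middle of the operator, and it is paired with the norms
\[
\|(h,h')\|_\gamma^2:=\|h\|^2+\frac{\|h'\|^2}\gamma,\qquad N(h,h')^2:=\|h\|^2+\frac{\|Sh-h'\|^2}\alpha+\frac{\|Sh'\|^2}{\gamma^2}.
\]
The functional $J$ is $1$-strongly convex with respect to $N$.

\begin{lemma}\label{lem:norms}
We have $\|\cdot\|_\gamma^2\le2N(\cdot)^2$, and the gradient of $Q$ is $(3/\alpha)$-Lipschitz with respect to $\|\cdot\|_\gamma$.
\end{lemma}
\begin{proof}
Since $S$ is self-adjoint,
\[
\|h'\|^2\le\|Sh-h'\|^2+2\ip h{Sh'}\le\|Sh-h'\|^2+\gamma\|h\|^2+\|Sh'\|^2/\gamma .
\]
As $\alpha\le\gamma$, the right side is at most $\gamma N(h,h')^2$. This proves the first claim. The second follows from $\|Sh-h'\|^2\le(1+\gamma)\|(h,h')\|_\gamma^2$ and $\|Sh'\|^2/\gamma^2\le\|(h,h')\|_\gamma^2/\gamma$.
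\end{proof}

For $\alpha=\gamma$, the condition number of $J$ is thus $O(1/\gamma)$. For the Tikhonov functional $\f(u)+\|Tu-v^\delta\|^2/(2\gamma^2)$, the corresponding bound is $O(1/\gamma^2)$.

The operator $S$ is never applied. If $z=Sx$, then the map $\Pi$ for the norm $\|\cdot\|_\gamma$ and $L=3/\alpha$ is $\Pi(u,Sx)=(u^+,Sx^+)$, where
\begin{equation}\label{step}
\begin{cases}
u^+=\prox_{\frac\alpha3\f}\big(u+\frac\alpha3\zeta-\frac13T(u-x)\big),\\[2pt]
x^+=x+\frac\gamma3(u-x)-\frac\alpha{3\gamma}(Tx-v^\delta).
\end{cases}
\end{equation}
The extrapolation in FISTA is linear, so it can also be carried out on $(u,x)$. One step costs two products and one proximal map. As in the Arnoldi process, the residual $Tx-v^\delta$ is used directly as a search direction.

\begin{algo}[\texttt{ESIT}]\label{alg}
Choose $0<\theta\le1/20$, $0<\gamma_0\le1$ and $0<\alpha_s\le\gamma_s:=4^{-s}\gamma_0$. Set $x_0=u_0=\arg\min\f$. For $s=1,2,\dots$:
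\begin{enumerate}[1.]
\item Choose $\zeta_s\in\U$.
\item Starting from $(u_{s-1},x_{s-1})$, perform $m_s=\lceil4/(\theta\sqrt{\alpha_s})\rceil$ FISTA steps with the map \eqref{step} for $(\alpha_s,\gamma_s,\zeta_s)$. Call the result $(u_s,x_s)$.
\end{enumerate}
\end{algo}

The parameters and stopping rules are specified in Subsections~\ref{sec:prior} and~\ref{sec:post}. We write $J_s,Q_s,N_s$ for the objects of stage $s$, and put
\[
\bu_s:=(u_s,Sx_s),\qquad\bu^\dagger:=(\ud,S\ud),\qquad G_s:=2\theta\|\bu_s-\bu_{s-1}\|_{\gamma_s}.
\]
The number $G_s$ is computable, since $\|Sx\|^2=\ip{Tx}x$.

\section{Convergence analysis}\label{sec:conv}
\subsection{The estimate for one stage}
Fix a function $\mathcal D$ with $\mathcal D(u)\ge\frac12\|u-\ud\|^2$. We call $b_s\ge0$ a \emph{bias bound} at stage $s$ if, for all $\bu=(u,z)$,
\begin{equation}\label{bias}
\f(u)-\f(\ud)-\ip{\zeta_s}{u-\ud}\ge\mathcal D(u)-b_sN_s(\bu-\bu^\dagger)-\tfrac12b_s^2 .
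\end{equation}

\begin{lemma}\label{lem:bias}
\begin{enumerate}[(i)]
\item If $\zeta_s=0$ and $\mathcal D(u)=\frac12\|u-\ud\|^2$, then $\inf_y(2\Delta(y)+2\gamma_s\|y\|^2)^{1/2}$ is a bias bound.
\item If \eqref{source} holds and $\mathcal D=D$, then $\|\psi(T)(\xi^\dagger-\zeta_s)\|$ is a bias bound, where $\psi=\psi_1+\psi_2$ and
\[
\psi_1(\lambda)=\min\{1,\gamma_s/\lambda\},\qquad\psi_2(\lambda)=\min\{1,\sqrt{\alpha_s/\lambda}\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $s$ and put $h=u-\ud$. For every $y$,
\begin{equation}\label{split}
\ip{Ty}h=\ip{Sy}{Su-z}+\ip y{Sz-v}.
\end{equation}
Since $N(\bu-\bu^\dagger)^2=\|h\|^2+\|Su-z\|^2/\alpha+\|Sz-v\|^2/\gamma^2$, the Cauchy--Schwarz inequality gives, for every $A\ge0$,
\begin{equation}\label{cs}
A\|h\|+|\ip{Ty}h|\le\big(A^2+\alpha\|Sy\|^2+\gamma^2\|y\|^2\big)^{1/2}N(\bu-\bu^\dagger).
\end{equation}
Part (i) follows from \eqref{gap} and \eqref{cs} with $A^2=2\Delta(y)$.

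For (ii), put $\eta=\xi^\dagger-\zeta$. The left side of \eqref{bias} equals $D(u)+\ip\eta h$. Apply \eqref{cs} with $y=(T^2+\alpha T+\gamma^2)^{-1}T\eta$ and $A=\|\eta-Ty\|$. The expression in parentheses becomes
\[
\big\langle(\alpha T+\gamma^2)(T^2+\alpha T+\gamma^2)^{-1}\eta,\eta\big\rangle\le\|\psi(T)\eta\|^2 .\qedhere
\]
\end{proof}

For $s\ge1$ define
\[
X_s:=\big(2\mathcal D(u_s)+2Q_s(\bu_s)\big)^{1/2},\qquad E_s:=\sqrt2\,(X_s+\delta/\gamma_s).
\]
Let $E_0$ be any upper bound for $\|\bu_0-\bu^\dagger\|_{\gamma_0}$. Under \eqref{source} we take $E_0=\rho\sqrt{2/\gamma_0}$, which also bounds $\sqrt{2D(u_0)}$.

\begin{lemma}\label{lem:stage}
Let $s\ge1$ and let $b_s$ be a bias bound. Then
\begin{gather}
J_s(\bu_s)\le\min J_s+\tfrac12G_s^2,\label{cert}\\
X_s\le\delta/\gamma_s+3b_s+G_s,\qquad G_s\le2\theta(E_s+2E_{s-1}),\label{XG}\\
\|\bu_s-\bu^\dagger\|_{\gamma_s}\le E_s\le5(\delta/\gamma_s+b_s)+7\theta E_{s-1}.\label{rec}
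\end{gather}
\end{lemma}
\begin{proof}
Let $\bu_*$ minimize $J_s$. By Lemma~\ref{lem:norms}, \eqref{fista} and the choice of $m_s$,
\[
\tfrac14\|\bu_s-\bu_*\|_{\gamma_s}^2\le J_s(\bu_s)-J_s(\bu_*)\le\tfrac12\theta^2\|\bu_{s-1}-\bu_*\|_{\gamma_s}^2 .
\]
So the stage at least halves the distance to $\bu_*$. Hence $\|\bu_{s-1}-\bu_*\|_{\gamma_s}\le2\|\bu_s-\bu_{s-1}\|_{\gamma_s}$, and \eqref{cert} follows.

Replacing $v$ by $v^\delta$ in $N_s(\bu_s-\bu^\dagger)$ shows that $N_s(\bu_s-\bu^\dagger)\le X_s+\delta/\gamma_s$. With Lemma~\ref{lem:norms}, this gives the first inequality in \eqref{rec}. The bound for $G_s$ follows because $\|\cdot\|_{\gamma_s}\le2\|\cdot\|_{\gamma_{s-1}}$.

Next, combine $J_s(\bu_s)\le J_s(\bu^\dagger)+\frac12G_s^2$ with \eqref{bias} and $Q_s(\bu^\dagger)\le\delta^2/(2\gamma_s^2)$ to obtain
\[
X_s^2\le\delta^2/\gamma_s^2+2b_s(X_s+\delta/\gamma_s)+b_s^2+G_s^2 .
\]
This says that $(X_s-b_s)^2\le(\delta/\gamma_s+b_s)^2+b_s^2+G_s^2$, which gives the bound for $X_s$. Consequently
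\[
E_s\le3\sqrt2\,(\delta/\gamma_s+b_s)+2\sqrt2\,\theta(E_s+2E_{s-1}).
\]
Solving for $E_s$ with $\theta\le1/20$ completes \eqref{rec}.
\end{proof}

\subsection{Rates for all source exponents}\label{sec:prior}
Set
\[
j=\lceil p\rceil,\quad\kappa=4^{1/\omega(p)},\quad\eps_s=\kappa^{-s},\quad C_1=6j(2+M)\kappa,\quad c=(20C_1)^{-2},\quad\theta=\frac1{28\kappa},
\]
and run Algorithm~\ref{alg} with
\begin{equation}\label{apriori}
\gamma_s=c\,\eps_s^{\omega(p)},\qquad\alpha_s=c\,\eps_s^{2\omega(2p)},\qquad\zeta_s=\big(I-r_s(T)\big)\nabla\f(u_{s-1}).
\end{equation}
Here $r_s=\Phi_{d_s}^{\,j}$ and $d_s=\lceil\eps_s^{-\mu/(2p)}\rceil$. We have $\alpha_s\le\gamma_s$ because $2\omega(2p)\ge\omega(p)$. For $\nu=0$ we have $r_s\equiv1$, and $\zeta_s$ is understood to be $0$. Ordinary Bregman iteration would take $\zeta_s=\nabla\f(u_{s-1})$. The filter removes the part of this vector that belongs to the small spectral values of $T$.

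\begin{theorem}\label{thm:upper}
For all $p>0$, $\nu\in[0,1]$, $k\ge1$ and $0\le\delta\le1$,
\[
e(\mathcal P_1;k,\delta)\lesssim\delta^{\frac1{1+\omega(p)}}+k^{-\frac1{\omega(2p)}},\qquad e(\mathcal P_{\rm all};k,\delta)\lesssim\delta^{\frac1{1+\omega(p)}}+k^{-\frac1{\omega(p)}}.
\]
The first bound is attained by Algorithm~\ref{alg} with \eqref{apriori}, stopped at the last $s\ge0$ for which $\eps_s^{1+\omega(p)}\ge\delta$ and at most $k$ products have been used.
\end{theorem}
\begin{proof}
Let $T$ be positive semidefinite, $\mathcal D=D$, and $C_2=\max\{1,E_0,10(1/c+2\rho)\}$. We show by induction that $E_s\le C_2\eps_s$ as long as $\eps_s^{1+\omega(p)}\ge\delta$. This holds for $s=0$. Assume it for $s-1$, and drop the index $s$ from the parameters.

\emph{The bias.} The polynomial $r$ satisfies \eqref{filter} with $\frac14\eps^{\mu/p}\le t\le\eps^{\mu/p}$, and
\[
\xi^\dagger-\zeta=r(T)T^pw+(I-r(T))\big(\xi^\dagger-\nabla\f(u_{s-1})\big).
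\]
The second term is absent for $\nu=0$. For the first term, \eqref{filter} and \eqref{omega} give
\[
\lambda^pr\psi_1\le\begin{cases}\gamma^p\le\eps,&p\le1,\\\gamma t^{p-1}\le\eps,&p>1,\end{cases}\qquad
\lambda^pr\psi_2\le\begin{cases}\alpha^p\le\eps,&p\le1/2,\\\sqrt\alpha\,t^{p-1/2}\le\eps,&p>1/2.\end{cases}
\]
For the second term they give
\[
(1-r)\psi\le j\gamma/t+\sqrt{j\alpha/t}\le6j\sqrt c\,\eps^{1-\mu}.
\]
Since $\sqrt{2D(u_{s-1})}\le E_{s-1}\le C_2\kappa\eps$, inequality \eqref{gradient} yields $\|\xi^\dagger-\nabla\f(u_{s-1})\|\le(2+M)C_2\kappa\eps^\mu$. By Lemma~\ref{lem:bias}(ii), $(2\rho+C_1\sqrt c\,C_2)\eps$ is a bias bound.

\emph{The induction step.} As $\delta/\gamma\le\eps/c$, inequality \eqref{rec} gives
\[
E_s\le5(1/c+2\rho)\eps+5C_1\sqrt c\,C_2\eps+7\theta\kappa C_2\eps\le\big(\tfrac12+\tfrac14+\tfrac14\big)C_2\eps .
\]

\emph{The cost.} Stage $s$ uses at most $2m_s+jd_s\lesssim\eps_s^{-\omega(2p)}$ products. These bounds grow geometrically, so the first $s$ stages together use $\lesssim\eps_s^{-\omega(2p)}$ products. If the method stops at $s$, then either $\eps_{s+1}<\delta^{1/(1+\omega(p))}$ or $\eps_{s+1}\lesssim k^{-1/\omega(2p)}$. The first bound follows from $\|u_s-\ud\|\le C_2\kappa\eps_{s+1}$.

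\emph{General operators.} Delete the variable $z$ and use
\[
Q(u)=\frac{\|Tu-v^\delta\|^2}{2\gamma^2},\qquad N(h)^2=\|h\|^2+\frac{\|Th\|^2}{\gamma^2},\qquad\|h\|_\gamma=\|h\|,\qquad m_s=\Big\lceil\frac4{\theta\gamma_s}\Big\rceil .
\]
Now $L=\gamma^{-2}$, and the proof of Lemma~\ref{lem:stage} is unchanged. Since $|\ip\eta h|\le\|\gamma(\gamma^2+T^*T)^{-1/2}\eta\|\,N(h)$, Lemma~\ref{lem:bias}(ii) holds with $\psi_1(|T|)$ in place of $\psi(T)$. In \eqref{apriori}, replace $r_s(T)$ by $\Phi_{d_s}(T^*T)^j$ with $d_s=\lceil\eps_s^{-\mu/p}\rceil$. As a function of $|T|$, this filter satisfies \eqref{filter} with $t$ in the same range as before. The induction is therefore the same, and stage $s$ uses $\lesssim\eps_s^{-\omega(p)}$ products.
\end{proof}

\subsection{Finite termination and regularization property}\label{sec:post}
We now assume only \eqref{penalty} and use no information about $\ud$. Fix $1<\tau\le2$ and $p_*\in[1/2,1]$, the largest source exponent to be exploited. For $0<\delta\le1$ put $\eps_*=\delta^{p_*/(1+p_*)}$ and
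\begin{equation}\label{apost}
\theta=\frac{\tau-1}{360},\qquad\zeta_s=0,\qquad\gamma_s=4^{-s},\qquad\alpha_s=\min\Big\{\gamma_s,\ \max\Big\{\gamma_s^{2p_*},\frac{\eps_*\delta}{\gamma_s}\Big\}\Big\}.
\end{equation}
For $p_*=1/2$ this is simply $\alpha_s=\gamma_s$. Stop at the first $s=s_\delta\ge1$ for which
\begin{equation}\label{DP}
\|Tx_s-v^\delta\|^2+\frac{\gamma_s^2}{\alpha_s}\ip{T(u_s-x_s)}{u_s-x_s}\le\tau^2\delta^2\quad\text{and}\quad\gamma_sG_s\le\delta .
\end{equation}
The test costs a bounded number of products per stage.

\begin{theorem}\label{thm:post}
Let $T$ be positive semidefinite with $\|T\|\le1$, and let $\f$ satisfy \eqref{penalty}. Run Algorithm~\ref{alg} with \eqref{apost} and \eqref{DP}.
\begin{enumerate}[(i)]
\item The algorithm terminates. As $\delta\to0$, we have $u_{s_\delta}\to\ud$, and the number of products is $O(\delta^{-1/2})$.
\item If \eqref{source} holds with $0<p\le p_*$, then $\|u_{s_\delta}-\ud\|\lesssim\delta^{p/(1+p)}$, and the number of products is
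\begin{equation}\label{cost}
\lesssim\delta^{-1/(2+2p)}+\delta^{-p_*/(1+p_*)}.
\end{equation}
In particular, for $p_*=1/2$ it is $\lesssim\delta^{-1/(2+2p)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{A sufficient condition for stopping.} Let $B_s$ be bias bounds for $s\ge1$, and suppose that $B_{s-1}\le4B_s$ and $E_0\le10B_0$. Since $\theta\le1/56$, induction in \eqref{rec} gives $E_s\le10(\delta/\gamma_s+B_s)$. By \eqref{XG},
\[
\gamma_sG_s\le180\theta(\delta+\gamma_sB_s)=\frac{\tau-1}2(\delta+\gamma_sB_s),\qquad\gamma_sX_s\le\frac{\tau+1}2\delta+4\gamma_sB_s .
\]
The first expression in \eqref{DP} equals $2\gamma_s^2Q_s(\bu_s)\le\gamma_s^2X_s^2$. Hence \eqref{DP} holds whenever
\begin{equation}\label{suff}
\gamma_sB_s\le(\tau-1)\delta/8 .
\end{equation}

\emph{The error at termination.} Let $\alpha,\gamma$ be the parameters of stage $s_\delta$, and let $(u,z)=\bu_{s_\delta}$. By \eqref{cert} and \eqref{DP},
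\[
\f(u)\le\f(\ud)+\delta^2/\gamma^2,\qquad\|Su-z\|\le2\delta\sqrt\alpha/\gamma,\qquad\|Sz-v\|\le3\delta .
\]
Insert these bounds into \eqref{gap} and \eqref{split}, and use $\sqrt{2\Delta}\,\|h\|\le\frac14\|h\|^2+2\Delta$. For every $y$ we obtain
\begin{equation}\label{final}
\tfrac14\|u_{s_\delta}-\ud\|^2\le3\Delta(y)+\frac{\delta^2}{\gamma^2}+\frac{2\delta\sqrt\alpha}\gamma\|Sy\|+3\delta\|y\| .
\end{equation}

\emph{The cost.} We have
\[
\alpha_s^{-1/2}\le\gamma_s^{-1/2}+\min\big\{\gamma_s^{-p_*},(\gamma_s/(\eps_*\delta))^{1/2}\big\}.
\]
The first entry of the minimum increases geometrically with $s$ and the second decreases geometrically. Both equal $1/\eps_*$ when $\gamma_s$ is replaced by $\delta^{1/(1+p_*)}$. Summing over $s\le s_\delta$ shows that the number of products is
\begin{equation}\label{cost2}
\lesssim\gamma^{-1/2}+1/\eps_* .
\end{equation}

\emph{Proof of (i).} Take $E_0=\sqrt2\|u_0-\ud\|$ and, by Lemma~\ref{lem:bias}(i),
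\[
B_s=\inf_y\big(2\Delta(y)+2\gamma_s\|y\|^2\big)^{1/2}+2^{-s}E_0 .
\]
This sequence does not depend on $\delta$, satisfies $B_{s-1}\le2B_s$, and decreases to $0$ because $\inf\Delta=0$. So \eqref{suff} eventually holds, and the algorithm terminates.

If $s_\delta\ge2$, then \eqref{suff} fails at $s_\delta-1$. For every fixed $s\ge1$ it follows that
\[
\delta/\gamma\le\max\{4^s\delta,\ 32B_s/(\tau-1)\}.
\]
Thus $\delta/\gamma\to0$ as $\delta\to0$. Now \eqref{final} gives $\limsup\|u_{s_\delta}-\ud\|^2\le12\Delta(y)$ for every $y$, which proves convergence. The cost bound follows from \eqref{cost2}.

\emph{Proof of (ii).} Put $t=\delta^{1/(1+p)}$. Since $p\le p_*$, we have $\eps_*\le t^p$, and therefore
\begin{equation}\label{alpha}
\sqrt{\alpha_s}\le\gamma_s^p+\sqrt{t^p\delta/\gamma_s}.
\end{equation}
Lemma~\ref{lem:bias}(ii) gives the bias bound $\rho(\gamma_s^p+\alpha_s^{\min\{p,1/2\}})$. By $\alpha_s\le\gamma_s$ and \eqref{alpha}, we may take
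\[
B_s=\rho\big(2\gamma_s^p+\sqrt{t^p\delta/\gamma_s}\big),\qquad\text{for which}\qquad\frac{\gamma_sB_s}\delta=\rho\big(2(\gamma_s/t)^{1+p}+(\gamma_s/t)^{1/2}\big).
\]
So \eqref{suff} holds once $\gamma_s/t$ falls below a constant, and hence $\gamma\gtrsim t$. With \eqref{cost2}, this proves \eqref{cost}.

In \eqref{final} choose $y=(T+t)^{-1}\xi^\dagger$. Then
\[
\Delta(y)\le\tfrac12\rho^2t^{2p},\qquad\|y\|\le\rho t^{p-1},\qquad\|Sy\|\le\rho t^{\min\{p-1/2,0\}}.
\]
The first, second and fourth terms of \eqref{final} are therefore $\lesssim t^{2p}$. For the third term, use $\alpha\le\gamma$ if $p\le1/2$ and \eqref{alpha} if $p>1/2$. In both cases it is $\lesssim t^{2p}$.
\end{proof}

\section{Lower bounds and optimality}\label{sec:lower}
We first construct problems in which information moves along a chain at a bounded speed. We then hide the chain by a random rotation that preserves the penalty.

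The chain consists of $m$ paths of length $d$. The operator acts within the paths, and the penalty joins them. This combines the classical tridiagonal example \cite{Nem} with the idea of slowing each link by a path, which comes from distributed optimization \cite{SBBLM}.

\begin{lemma}\label{lem:chain}
Let $a\in\{p,2p\}$ and let $K\ge1$ be an integer. There are $n\lesssim K$, vectors $\beta_0,\dots,\beta_{n-1},\ud\in\R^n$, an orthogonal projection $P$ and a number $c_0\ge0$ such that, with $H=\sum_i\beta_i\beta_i^*$:
\begin{enumerate}[(i)]
\item $\|H\|\le1$, $\beta_0\in\spn\{e_1\}$, and $\beta_i\in\spn\{e_i,e_{i+1}\}$ is orthogonal to $\ud$ for $i\ge1$;
\item the range of $P$ is spanned by vectors $e_i-e_{i+1}$ with disjoint supports;
\item $2c_0\le M$, and for $\g(u)=c_0\|Pu\|^{1+\nu}/(1+\nu)$ we have $\nabla\f(\ud)=H^{a/2}w$ with $\|w\|\le\rho$;
\item $\dist(\ud,\spn\{e_1,\dots,e_K\})\gtrsim K^{-1/\omega(a)}$.
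\end{enumerate}
\end{lemma}
For $\nu>0$, the gradient of $\|\cdot\|^{1+\nu}/(1+\nu)$ is $\nu$-H\"older with constant $2^{1-\nu}$ in every dimension \cite{RN}. The penalty in (iii) therefore has smoothness $\nu$.

\begin{proof}
\emph{Case 1: $a\le1$ or $\nu=1$.} Here $\omega(a)=1/a$. Take $n=2K$, $P=0$, $c_0=0$, $\beta_0=e_1/2$ and $\beta_i=(e_i-e_{i+1})/2$. Then $\|H\|\le1$. Also $x_i^2\le4n\ip{Hx}x$ for each $i$, so $H\ge(2n)^{-2}I$. The constant vector $\ud$ of norm $\rho(2n)^{-a}$ has all the required properties.

\emph{Case 2: $a>1$ and $\nu<1$.} Here $\omega(a)=1-\mu+\mu/a$. Put
\[
\sigma=K^{-1/\omega(a)},\qquad m=\lceil\sigma^{\mu-1}\rceil,\qquad d=2\lceil\sigma^{-\mu/a}\rceil,\qquad\eps=c'\sigma,
\]
with a small constant $c'>0$ to be fixed below. Then $2K\le md\le8K$.

\emph{One path.} Give the nodes $1,\dots,d$ the masses $\pi_1=\pi_d=d$ and $\pi_i=1$ otherwise. Define $H_0$ on $\R^d$ by
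\[
\ip{H_0x}x=\frac14\sum_{i=1}^{d-1}(\tilde x_i-\tilde x_{i+1})^2,\qquad\tilde x_i=x_i/\sqrt{\pi_i}.
\]
Then $\|H_0\|\le1$. The kernel of $H_0$ is spanned by the unit vector $\varphi$ with $\varphi_i^2=\pi_i/(3d-2)$ and positive entries. In particular, $\frac13\le\varphi_1^2=\varphi_d^2\le\frac12$. If $x\perp\varphi$, the $\tilde x_i$ have weighted mean zero, so $\max|\tilde x_i|\le\sum|\tilde x_i-\tilde x_{i+1}|$. Hence
\begin{equation}\label{specgap}
\|x\|^2\le3d\max_i\tilde x_i^2\le12d^2\ip{H_0x}x\qquad(x\perp\varphi).
\end{equation}

\emph{The chain.} Let $n=1+md$ and $H=1\oplus H_0\oplus\dots\oplus H_0$, with blocks numbered $0,1,\dots,m$. The vectors $\beta_i$ are $e_1$ and the edge vectors of the paths, with $\beta_i=0$ between blocks. For $1\le l\le m$, let $f_l$ be $2^{-1/2}$ times the last coordinate vector of block $l-1$ minus $2^{-1/2}$ times the first coordinate vector of block $l$. Let $P$ project onto the span of these orthonormal vectors. Put
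\[
\chi_l=\cosh\frac{m+\frac12-l}m,\qquad\ud=\frac\eps{\sqrt m}\,(\chi_0\varphi_1,\ \chi_1\varphi,\ \dots,\ \chi_m\varphi).
\]
Properties (i) and (ii) hold. We have $1\le\chi_l\le3$ and $0<\chi_{l-1}-\chi_l\le3/m$ for the indices that occur in $\ud$. Therefore $\|\ud\|\le5\eps$ and $0<\|P\ud\|\le2\eps/m$.

\emph{The source condition.} We have $\chi_{m+1}=\chi_m$ and $\chi_{l-1}-2\chi_l+\chi_{l+1}=\vartheta\chi_l$, where $\vartheta=2\cosh(1/m)-2\ge m^{-2}$. Let $\varphi^{(l)}$ be the copy of $\varphi$ in block $l$. Then, for $1\le l\le m$,
\[
\ip{P\ud}{\varphi^{(l)}}=-\frac{\eps\varphi_1^2}{2\sqrt m}(\chi_{l-1}-2\chi_l+\chi_{l+1})=-\frac{\varphi_1^2\vartheta}2\ip{\ud}{\varphi^{(l)}}.
\]
With $\Lambda=2/(\varphi_1^2\vartheta)\le6m^2$, the vector $\xi=\ud+\Lambda P\ud$ is thus orthogonal to $\ker H$, and $\|\xi\|\le17m\eps$. By \eqref{specgap}, $\xi=H^{a/2}w$ with
\[
\|w\|\le17(12d^2)^{a/2}m\eps\lesssim c'.
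\]
Set $c_0=\Lambda\|P\ud\|^{1-\nu}$, so that $\nabla\f(\ud)=\xi$. Since $(1-\mu)(1+\nu)=1-\nu$,
\[
c_0\le12m^{1+\nu}\eps^{1-\nu}\lesssim(c')^{1-\nu}.
\]
So (iii) holds for small $c'$.

Finally, the last coordinate of each block $l\ge m/2$ has index greater than $K$, and the entry of $\ud$ there is at least $\eps/\sqrt{3m}$. The distance in (iv) is therefore at least $\eps/\sqrt6$.
\end{proof}

The next lemma uses the technique of revealing a Haar matrix query by query, as in \cite{CDLLN,DEM}. The rotation here must also preserve the penalty, which the method knows completely.

\begin{lemma}\label{lem:hide}
Let $T_1,\dots,T_q$ be symmetric $n\times n$ matrices and $P$ an orthogonal projection. Let $W_0\subset W_1\subset\cdots$ be $P$-invariant subspaces with $T_iW_t\subset W_{t+1}$ and $T_i\ud\in W_0$ for all $i$. Let $\ell\ge1$, and let $U$ be Haar distributed in the group of orthogonal maps of $\R^n\otimes\R^{2n\ell}$ that commute with $P\otimes I$.

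Suppose that a method receives the vectors $U(T_i\ud\otimes e_1)$ and makes $\ell$ queries $x$, each answered by all the vectors $U(T_i\otimes I)U^*x$. Then its output satisfies
\[
\mathbb E\|\hat u-U(\ud\otimes e_1)\|\ge\tfrac12\dist(\ud,W_\ell).
\]
\end{lemma}
\begin{proof}
Condition on the internal randomness of the method. Let $g_1,\dots,g_\ell$ be independent standard Gaussian $n\times2n\ell$ matrices, viewed as elements of the tensor product. Let $Y_t\subset\R^{2n\ell}$ be the span of the rows of $g_1,\dots,g_t$, and put
\[
F_t=W_t\otimes\spn\{e_1\}+\R^n\otimes Y_t .
\]
These spaces are invariant under $P\otimes I$. We sample $U$ in stages. After stage $t$, the matrices $g_1,\dots,g_t$ and the restriction $U|_{F_t}$ will be revealed, and they will determine the data and the first $t$ answers. Given them, $U$ will be uniform among the group elements with this restriction. At stage $0$ we sample $U|_{F_0}$.

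Write the next query as $x=x'+x''+x'''$. Here $x'\in UF_t$, while $x''$ and $x'''$ are orthogonal to $UF_t$ and lie in the range and the kernel of $P\otimes I$, respectively. Conditionally, $U^*x''$ and $U^*x'''$ are independent and uniform on spheres in the two corresponding subspaces of $F_t^\perp$. We may thus sample them by projecting $g_{t+1}$ onto these subspaces and rescaling. Then
\[
U^*x\in W_t\otimes\spn\{e_1\}+\R^n\otimes Y_{t+1},
\]
so $U^*x$ and all $(T_i\otimes I)U^*x$ lie in $F_{t+1}$. Now sample $U|_{F_{t+1}}$ from the Haar law conditioned on $U|_{F_t}$, $U^*x''$ and $U^*x'''$. This completes stage $t+1$. Each draw follows the correct conditional law, so $U$ is Haar distributed.

After stage $\ell$ the output is determined. The conditional law of $U$ is invariant under composition with the reflection that fixes $F_\ell$ and reverses $F_\ell^\perp$. By the triangle inequality, the conditional mean error is at least
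\[
\dist(\ud\otimes e_1,F_\ell)\ge\dist(\ud,W_\ell)\dist(e_1,Y_\ell),
\]
where we used $F_\ell\perp W_\ell^\perp\otimes Y_\ell^\perp$. The space $Y_\ell$ is a uniformly random subspace of half the dimension. Hence $\mathbb E\dist(e_1,Y_\ell)\ge\mathbb E\dist(e_1,Y_\ell)^2=\frac12$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $p>0$, $\nu\in[0,1]$, $k\ge1$ and $0\le\delta\le1$,
\[
e(\mathcal P_1;k,\delta)\gtrsim\delta^{\frac1{1+\omega(p)}}+k^{-\frac1{\omega(2p)}},\qquad e(\mathcal P_2;k,\delta)\gtrsim\delta^{\frac1{1+\omega(p)}}+k^{-\frac1{\omega(p)}}.
\]
The terms in $k$ already arise for exact data in dimension $O(k^3)$.
\end{theorem}
\begin{proof}
\emph{The terms in $k$.} Apply Lemma~\ref{lem:chain} with $K=7k$. For $\mathcal P_1$ take $a=2p$ and $T=H$. For $\mathcal P_2$ take $a=p$ and
\[
T_1=\sum_{i\text{ odd}}\frac{\beta_i\beta_i^*}{\|\beta_i\|},\qquad T_2=\sum_{i\text{ even}}\frac{\beta_i\beta_i^*}{\|\beta_i\|},
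\]
omitting zero vectors. The vectors in each sum have disjoint supports, so $T^*T=T_1^2+T_2^2=H$. In both cases $|T|^p=H^{a/2}$, the matrices are tridiagonal and positive semidefinite, and the data are multiples of $e_1$.

Let $W_t$ be spanned by the first $2t+2$ coordinate vectors, and by the next one if this is needed for invariance under $P$. (Take $W_t=\R^n$ once $2t+2\ge n$.) The hypotheses of Lemma~\ref{lem:hide} then hold. A product with $T$ or $T^*$ can be simulated by at most two of its queries, so we take $\ell=2k$. Then $\dim W_\ell\le4k+3\le K$.

On the tensor product use $\g(u)=c_0\|(P\otimes I)u\|^{1+\nu}/(1+\nu)$. This penalty is invariant under every $U$, so all the rotated problems lie in the class and share one penalty. Lemma~\ref{lem:hide} and Lemma~\ref{lem:chain}(iv) give a mean error $\gtrsim k^{-1/\omega(a)}$. Some $U$ produces at least this error.

\emph{The term in $\delta$.} Let $\delta>0$. On $\R^2$ take $\g(u)=c_0|u_1|^{1+\nu}/(1+\nu)$ with $c_0=\frac12\min\{M,\rho\}$. For $0<\eps\le\min\{1,\rho/4\}$ and $\iota\in\{0,1\}$ put
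\[
u=(\iota\eps^{2/(1+\nu)},\eps),\qquad\xi=u+(\iota c_0\eps^\mu,0)\in\partial\f(u),\qquad T=\Big(\frac{\|\xi\|}\rho\Big)^{1/p}\frac{\xi\xi^*}{\|\xi\|^2}.
\]
Since $\|\xi\|\le\rho$, we have $\|T\|\le1$. Both $u$ and $0$ satisfy \eqref{source}. Moreover $\ip\xi u\lesssim\eps^2$, so
\[
\|Tu\|\lesssim\eps^2\|\xi\|^{1/p-1}\asymp\begin{cases}\eps^{1+1/p},&\iota=0,\\\eps^{2-\mu+\mu/p},&\iota=1.\end{cases}
\]
One choice of $\iota$ gives the exponent $1+\omega(p)$. For a suitable $\eps\asymp\delta^{1/(1+\omega(p))}$, the data $v^\delta=0$ are then compatible with both solutions. Every method has mean error at least $\eps/2$ on one of them. For $\mathcal P_2$, append the block $T_2=0$.
\end{proof}

Call a method \emph{data-space invariant} if the law of its output is unchanged when $(T,v^\delta)$ is replaced by $(VT,Vv^\delta)$ for a linear isometry $V$ of the data space into another Hilbert space. This holds for methods built on Golub--Kahan bidiagonalization, such as \texttt{RIGKT} for one equation, because the bidiagonal matrix and the right basis do not change. It also holds for dual gradient methods and for FISTA applied to the Tikhonov functional.

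\begin{corollary}\label{cor}
Let $p>0$ and $\nu\in[0,1]$.
\begin{enumerate}[(i)]
\item The first line of \eqref{main} is the exact order of $e(\mathcal P_1;k,\delta)$. The second is the exact order of $e(\mathcal P_2;k,\delta)$ and of $e(\mathcal P_{\rm all};k,\delta)$.
\item As $\delta\to0$, the numbers of products needed for order-optimal accuracy on $\mathcal P_1$ and on $\mathcal P_{\rm all}$ are of exact order
\[
\delta^{-\omega(2p)/(1+\omega(p))}\qquad\text{and}\qquad\delta^{-\omega(p)/(1+\omega(p))}.
\]
The first is the square root of the second if and only if $p\le1/2$ or $\nu=1$. They coincide if and only if $\nu=0$ and $p\ge1$.
\item A data-space invariant method with at most $k$ products has worst-case error $\gtrsim\delta^{1/(1+\omega(p))}+k^{-1/\omega(p)}$ already on $\mathcal P_1$.
\item Let $\nu=0$, $p_*\in[1/2,1]$ and $p\le p_*$. If a method is order optimal on $\mathcal P_1$ for both exponents $p$ and $p_*$, then its worst-case number of products for the exponent $p$ is at least of the order \eqref{cost}.
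\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) combines Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\mathcal P_2\subset\mathcal P_{\rm all}$. Part (ii) follows from (i) and \eqref{omega}.

For (iii), write each hard operator from $\mathcal P_2$ as $T=V|T|$ with an isometry $V:\U\to\U\times\U$. The method has the same output law on the problem with operator $|T|$ and data $|T|\ud$, and that problem lies in $\mathcal P_1$. The term in $\delta$ comes from Theorem~\ref{thm:lower}.

For (iv), the class with exponent $p_*$ is contained in the class with exponent $p$, because $\|T\|\le1$. Apply Theorem~\ref{thm:lower} to both classes, using $\omega(2p)\ge1/(2p)$ and $\omega(2p_*)=1$.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under H\"older source conditions, positive semidefiniteness replaces $p$ by $2p$ in the computational part of the optimal error and leaves the noise part unchanged. For $p\le1/2$, \texttt{ESIT} obtains the full square-root gain for every strongly convex penalty, including the total variation penalty of \cite{VBG}, and it does so with an a posteriori stopping rule. For larger $p$, the attainable gain is governed by the smoothness of the penalty through \eqref{omega}.

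The results count operator products and assume exact proximal steps. The constants have not been optimized, and we make no claim about running times. The lower bounds concern the worst penalty and operator in a class. A particular penalty, commuting blocks or a known decay of the eigenvalues may allow faster methods. Finally, the stopping rule covers $p\le1$ and does not exploit the smoothness of the penalty. An a posteriori rule that attains the costs of Corollary~\ref{cor}(ii) for $\nu>0$ and $p>1/2$ remains to be found.

\end{document}
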